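# Second-order large deviations of the kernel density estimator in $L^1(\mathbb R^d)$: how much can reversible dependence help?

Claude

*Autonomous unpublished manuscript*

We ask whether a reversible Markov chain can make a large $L^1$ error of the kernel density estimator less likely than independent sampling does. At speed $n$ it cannot, and it matches the independent rate exactly when its transition operator is non-positive on centred functions. For all these chains we find the second term of the log-probability, and the shape of the estimator given a large error. For independent data and bandwidth $h$, the second term is of order $nh$, and the region where the estimator overshoots is asymptotically isoperimetric. Dependence can raise this term to order $nh^\gamma$ for every $\gamma\in(d/(d+1),1)$, but never to order $nh^{d/(d+1)}$.

*Keywords:* antithetic chains; Gibbs conditioning; isoperimetry; kernel density estimator; large deviations; reversible Markov processes

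## 1. Introduction

Let $\{X_n;\ n\ge0\}$ be a stationary Markov chain on $\mathbb R^d$, with transition kernel $P$ and marginal law $\mu(dx)=f(x)dx$. We work under the hypotheses of Lei (2006):

**(H1)** $P$ is irreducible and $\mu$-reversible, and $\mu$ is its only invariant law.

**(H2)** For some $N$, the family $\{(P^Ng)^2;\ \mu(g^2)\le1\}$ is uniformly integrable.

Given a probability density $K$ and a bandwidth $h=h_n$, put $K_h=h^{-d}K(\cdot/h)$ and
$$L_n=\frac1{2n}\sum_{i=0}^{n-1}(\delta_{X_i}+\delta_{X_{i+1}}),\qquad f_n^*=K_h*L_n,\qquad D_n^*=\|f_n^*-f\|_1 .$$
When $h\to0$ and $nh^d\to\infty$, Lei (2006, Theorem 2.2) proved that
$$-I(\delta)\le\liminf\frac1n\log\mathbb P(D_n^*>\delta)\le\limsup\frac1n\log\mathbb P(D_n^*>\delta)\le-I(\delta-).\tag{1.1}$$
Here $I(\delta)=\inf\{J(g\,dx);\ \|g-f\|_1>\delta\}$, and $J$ is the Donsker–Varadhan entropy.

For independent data, exponential consistency is due to Devroye (1983) and the rate to Louani (2000). That rate, denoted by $I_0(\delta)$, is the optimal function in Pinsker's inequality (Vajda 1970). It does not depend on $f$, $K$ or $h$. Uniformly ergodic chains were treated by Lei and Wu (2005), and Wang and Wu (2020) study lower bounds on $J$ in terms of transport distances. For independent data, finer estimates are known for the estimator at a point (Joutard 2006) and for moderate deviations of the $L^1$ norm (Zaitsev 2018).

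Lei also showed that $f_n^*$ is Bahadur efficient for a given chain. We fix the estimator and vary the chain. *Can dependence make a large error rarer than independence does, and by how much?*

Negative correlation does help in estimating a single mean. For the $L^1$ error we show that it never improves the rate in (1.1), although a large class of chains ties with independent sampling. The question is therefore decided by the next term, which turns out to be a surface energy. We know of no earlier determination of this term, or of the conditional shape of $f_n^*$, even for independent data.

The picture resembles the Wulff droplet (Dobrushin *et al.* 1992) for independent data. Under dependence it resembles the microphases of Ohta and Kawasaki (1986), whose one-dimensional $2/3$ scaling law is known from Müller (1993). The surface energy is a nonlocal one, in the spirit of Alberti and Bellettini (1998). We borrow the coarea argument of Modica (1987), the gradient bound of Bakry and Ledoux (1996), and the reduction to a small net of linear tilts used by Chatterjee and Dembo (2016). Kernels with a single positive eigenvalue appear in Delmas *et al.* (2021), who prove concavity of their weighted spectral radius. For finite chains of this kind, León and Perron (2004) obtain the Hoeffding bound of the independent case.

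Section 2 states the results, Section 3 collects the lemmas, and Sections 4–7 prove the four theorems in turn.

## 2. Main results

For bounded measurable $V$, let $P^V=e^{V/2}Pe^{V/2}$ and $\Lambda(V)=\log\|P^V\|_{L^2(\mu)}$. The functional $\Lambda$ is convex. By Lei (2006, (3.2), (3.4), (3.5)), $J(\nu)=\sup_V\{\nu(V)-\Lambda(V)\}$, which is infinite unless $\nu\ll\mu$, and for $r\ge0$,
$$J_V(r):=\sup_{s\ge0}\{s(\mu(V)+r)-\Lambda(sV)\}=\inf\{J(\nu);\ \nu(V)=\mu(V)+r\}.\tag{2.1}$$

Let $\delta\in(0,2)$ and $r=\delta/2$. The strictly convex function
$$k(a)=(a+r)\log\frac{a+r}{a}+(1-a-r)\log\frac{1-a-r}{1-a},\qquad 0<a<1-r,$$
has a unique minimizer $p$, and $I_0=I_0(\delta)=k(p)$.

Call $P$ **antithetic** if $\langle V,PV\rangle_\mu\le\mu(V)^2$ for all $V\in L^2(\mu)$. Independent sampling is antithetic. Lemma 3.1 describes all antithetic kernels.

**Theorem 2.1.** *If $P$ is antithetic, then $I=I_0$ on $(0,2)$. Otherwise $I(\delta)<I_0(\delta)$ for every $\delta\in(0,2)$.*

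For instance, a Gaussian autoregression with coefficient $\varrho\ne0$ has the eigenvalue $\varrho^2$. It is strictly worse than independent sampling even when $\varrho<0$.

The remaining theorems need more regularity, and we do not claim that the following conditions are optimal.

**(H3)** The density $f$ is positive, $C^1$, and decays faster than any power, and $|\nabla\log f|$ grows at most polynomially. The kernel $K$ is standard Gaussian or, if $d=1$, any even log-concave Schwartz density. Finally, $h\to0$ and $nh^{d+1+\varepsilon_0}\to\infty$ for some $\varepsilon_0>0$.

The usual bandwidth $n^{-1/(d+4)}$ qualifies. Other kernels are discussed in Remark 5.1.

Let $\Phi$ be the distribution function of a one-dimensional marginal of $K$. Define
$$t=\frac r{p(1-p)},\qquad\psi(x)=(1-tp)\big(1+(e^t-1)x-e^{tx}\big),\qquad\tau=\int_{\mathbb R}\psi(\Phi(s))\,ds>0 .$$
Write $\operatorname{Per}(A)=\int f\,d|D1_A|$ for the weighted perimeter of a Borel set $A$. For a smooth set, this is the surface integral of $f$ over $\partial A$. Set
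$$E(h)=\inf_A\big\{J_{1_A}(r)-I_0+\tau h\operatorname{Per}(A)\big\}.\tag{2.2}$$

**Theorem 2.2.** *Assume* (H3), *and let $P$ be antithetic. Then*
$$\log\mathbb P(D_n^*>\delta)=-nI_0(\delta)-(1+o(1))\,nE(h_n).\tag{2.3}$$

To describe a large error, put
$$A_n=\{f_n^*>f\},\qquad\mathbb P_n=\mathbb P(\,\cdot\mid D_n^*>\delta),\qquad g_A=\big(1+t(1_A-p)\big)f,$$
$$\operatorname{Per}_*=\inf\{\operatorname{Per}(A);\ P1_A=p\ \ \mu\text{-a.e.}\}.$$

**Theorem 2.3.** *Under the assumptions of Theorem 2.2, the following hold, with random limits taken in $\mathbb P_n$-probability.*

(a) $\|f_n^*-g_{A_n}\|_1\to0$.

(b) *$E(h)/h\to\tau\operatorname{Per}_*\in(0,\infty]$. If $\operatorname{Per}_*<\infty$, the class $\mathcal M$ of sets attaining it is non-empty, and $\inf_{A\in\mathcal M}\mu(A_n\triangle A)\to0$.*

(c) *If $P$ is injective on $L^2(\mu)$, then $\operatorname{Per}_*=\infty$, and $\mu(A_n\cap S)\to p\mu(S)$ for every Borel set $S$.*

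For independent data the constraint is just $\mu(A)=p$, so
$$\log\mathbb P(D_n^*>\delta)=-nI_0-(\tau+o(1))\,nh\min_{\mu(A)=p}\operatorname{Per}(A).$$
If $f$ is standard Gaussian, the minimizers are half-spaces (Carlen and Kerce 2001). Given a large error, the estimator is then close to $(1+r/p)f$ on a half-space, and to $(1-r/(1-p))f$ off it. In case (c), by contrast, the two regions are finely interlaced.

**Theorem 2.4.** *Assume* (H3).

(a) *For every $P$ satisfying* (H1) *and* (H2),
$$\log\mathbb P(D_n^*>\delta)\ge-nI_0(\delta)-o\big(nh^{d/(d+1)}\big).$$

(b) *For every $\gamma\in(d/(d+1),1]$ there is an antithetic chain with invariant density $f$ for which $E(h)\asymp h^\gamma$.*

(c) *Let $d=1$, let $F$ be the distribution function of $\mu$, and let $0<\theta\le3$. The kernel*
$$P(x,dy)=\Big\{1-\theta\Big(\frac13-F(x)\vee F(y)+\frac{F(x)^2+F(y)^2}2\Big)\Big\}\mu(dy)$$
*is antithetic, and*
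$$E(h)\sim3\Big(\frac{\theta\delta^2}{48}\Big)^{1/3}(\tau h)^{2/3}\int f^{5/3}dx .$$

## 3. Preliminary lemmas

The letters $c,C$ denote positive constants that may change from line to line. For standard facts on functions of bounded variation, see Ambrosio *et al.* (2000).

Put $z_a(s)=1-a+ae^s$ and $G_a(s)=s(a+r)-\log z_a(s)$. Then $\max_sG_a(s)=k(a)$ for $0<a<1-r$. The equation $k'(p)=0$ reads $e^t=(p+r)(1-p)/(p(1-p-r))$. Hence $t$ is the unique maximizer of $G_p$, and
$$1/z_p(t)=1-tp,\qquad(e^t-1)/z_p(t)=t.$$
The second identity says that the strongly convex function $a\mapsto G_a(t)$ is stationary at $p$. Therefore
$$G_a(t)\ge I_0+c(a-p)^2,\qquad0\le a\le1.\tag{3.1}$$

We shall also use
$$\mathbb Ee^{nL_n(V)}=\langle1,(P^V)^n1\rangle_\mu\le e^{n\Lambda(V)},\tag{3.2}$$
$$e^{\Lambda(V)}\ge\langle e^V,Pe^V\rangle_\mu/\mu(e^V).\tag{3.3}$$
The first underlies Lei's Cramér-type inequality. It holds for each $n$ with no prefactor, which lets us take $V$ depending on $n$. The second is the Rayleigh quotient at $e^{V/2}$.

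**Lemma 3.1.** *$P$ is antithetic if and only if there is a measurable map $\phi$ into the unit ball of a separable Hilbert space $\mathcal H$, with $\mu(\phi)=0$, such that for $\mu$-a.e. $x$,*
$$P(x,dy)=(1-\phi(x)\cdot\phi(y))\,\mu(dy).\tag{3.4}$$
*Every such $\phi$ defines a kernel satisfying* (H1) *and* (H2).

*Proof.* If $P$ is antithetic, then $\Sigma g=\mu(g)-Pg$ is positive semidefinite, and
$$\|\Sigma^{1/2}1_A\|^2=\mu(A)^2-\langle1_A,P1_A\rangle_\mu\le\mu(A)^2 .$$
By the Radon–Nikodym property of Hilbert space, the vector measure $A\mapsto\Sigma^{1/2}1_A$ has a $\mu$-density $\phi$ with $|\phi|\le1$. This gives (3.4), and $\Sigma1=0$ gives $\mu(\phi)=0$.

Conversely, (3.4) yields $\langle g,Pg\rangle_\mu=\mu(g)^2-|\mu(g\phi)|^2$. The transition density is at most 2, which gives (H2). With $M=\mu(\phi\otimes\phi)$, the density of $P+P^2$ is $2-\phi(x)\cdot(1-M)\phi(y)\ge1$, which gives (H1). □

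For the rest of this section $P$ is antithetic, and $T=t+1$. Let
$$\chi_\xi=\frac{1-\xi\cdot\phi}{\sqrt{1-|\xi|^2}}\quad(|\xi|<1),\qquad\Delta(V)=\log\mu(e^V)-\Lambda(V).$$

**Lemma 3.2.** (a) *We have $e^{\Lambda(V)}=\min_{|\xi|<1}\mu(e^V\chi_\xi^2)$. On $\{0\le V\le T\}$, $\Lambda$ is Lipschitz for the $L^1(\mu)$ norm.*

(b) *With $\omega=e^V/\mu(e^V)$ and $b=\mu(\omega\phi)$,*
$$1-e^{-\Delta(V)}=\max_{|\xi|<1}\frac{2\xi\cdot b-|\xi|^2-\mu(\omega(\xi\cdot\phi)^2)}{1-|\xi|^2}\in\big[\tfrac12|b|^2,\ |b|^2\big],\tag{3.5}$$
*and any maximizer satisfies $|\xi|\le2|b|$. In particular $\Delta\ge0$.*

(c) *For measurable $0\le u\le1$, the function $\lambda(s)=\Lambda(su)$ is differentiable. Uniformly in $u$, $n$ and $s\in[0,T]$,*
$$\mathbb P\big(|L_n(u)-\lambda'(s)|\le n^{-1/2}\big)\ge c\exp\{-n[s\lambda'(s)-\lambda(s)]-T\sqrt n\}.$$

*Proof.* (a) Aczél's reverse Cauchy–Schwarz inequality states that $(x^2-|y|^2)(1-|\xi|^2)\le(x-\xi\cdot y)^2$ for $x\in\mathbb R$, $y\in\mathcal H$ and $|\xi|<1$. Thus, for $w\in L^2(\mu)$ and $g=e^{V/2}w$,
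$$\langle w,P^Vw\rangle_\mu=\mu(g)^2-|\mu(g\phi)|^2\le\langle w,e^{V/2}\chi_\xi\rangle_\mu^2.\tag{3.6}$$
The operator $P^V$ is compact and symmetric, with a non-negative kernel. So it has a unit eigenfunction $w\ge0$ with eigenvalue $e^{\Lambda(V)}$. By (3.6), $e^{\Lambda(V)}\le\mu(e^V\chi_\xi^2)$ for every $\xi$.

For this eigenfunction take $\xi=\mu(g\phi)/\mu(g)$. Then $e^{\Lambda(V)}=\mu(g)^2(1-|\xi|^2)$, so $|\xi|<1$ and $Pg=e^{\Lambda(V)/2}\chi_\xi$. The eigenvalue equation becomes
$$w=e^{(V-\Lambda(V))/2}\chi_\xi>0,$$
and $\mu(w^2)=1$ gives equality.

If $0\le V\le T$, then $\Lambda(V)\ge0$, so $\chi_\xi\le2\mu(g)\le2e^{T/2}$ and $w\le2e^T$. For another such function $V'$,
$$e^{\Lambda(V')}-e^{\Lambda(V)}\le\mu\big((e^{V'}-e^V)\chi_\xi^2\big)\le C\mu|V'-V|.$$

(b) The identity restates (a). The lower bound follows by taking $\xi=b/2$, and the upper bound is (3.3). At a maximizer the numerator is non-negative, so $|\xi|\le2|b|$.

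(c) Take $w,\xi$ as above for $V=su$, and put $\nu=w^2\mu$. The smooth function $s'\mapsto\log\mu(e^{s'u}\chi_\xi^2)$ touches the convex function $\lambda$ from above at $s$. Hence $\lambda'(s)=\nu(u)$.

The Markov kernel $\tilde P(x,dy)=e^{-\Lambda(V)}w(x)^{-1}P^V(x,dy)w(y)$ is $\nu$-reversible. By (3.6), its spectrum on centred functions lies in $[-1,0]$. For $x$ in this interval, $n+2\sum_{j=1}^{n-1}(n-j)x^j\le n$. So $L_n(u)$ has variance at most $1/(4n)$ under the stationary $\tilde P$-chain, and the event in (c) has probability at least $3/4$ for that chain.

On $\sigma(X_0,\dots,X_n)$, the density of that chain with respect to $\mathbb P$ is
$$w(X_0)w(X_n)e^{n[sL_n(u)-\lambda(s)]}.$$
Since $w\le2e^T$, the claim follows. □

For measurable $u:\mathbb R^d\to[0,1]$, write $a=\mu(u)$, $y=\mu(u\phi)$, $\beta=\mu(u(1-u))$ and $\omega_u=1+t(u-p)>0$. Define
$$W(u)=\max_{0\le s\le T}\{s(a+r)-\Lambda(su)\}-I_0,\qquad\Gamma(u)=(a-p)^2+\beta+|y|^2,$$
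$$Q(u)=\max_{\xi\in\mathcal H}\big\{2t\,\xi\cdot y-|\xi|^2-\mu(\omega_u(\xi\cdot\phi)^2)\big\}.\tag{3.7}$$
Thus $Q(u)=t^2y\cdot(1+M_u)^{-1}y\le t^2|y|^2$, where $M_u=\mu(\omega_u\,\phi\otimes\phi)$. By Lemma 3.2(a), $W$ is Lipschitz in $L^1(\mu)$.

**Lemma 3.3.** (a) *$W(u)\ge c\,\Gamma(u)$ for all $u$.*

(b) *Along any sequence with $\Gamma(u)\to0$, we have $s(a+r)-\Lambda(su)\to G_p(s)$ uniformly on $[0,T]$. Eventually $W(u)=J_u(r)-I_0$, and*
$$W(u)=k(a)-I_0+\mu(\psi(u))+Q(u)+o(\Gamma(u))=O(\Gamma(u)).\tag{3.8}$$

(c) *Consider sequences of functions $u$, sets $B$ and numbers $\epsilon\to0$. Suppose that $\mu|u-1_B|=O(\epsilon)$ and $\min\{\Gamma(u),\Gamma(1_B)\}=O(\epsilon)$. Then*
$$W(u)=W(1_B)+\mu(\psi(u))+o(\epsilon).$$

*Proof.* Let $\pi_s(x)=1+(e^s-1)x-e^{sx}$. For $x\in[0,1]$ and $s\in[0,T]$, we have $0\le\pi_s(x)\le Cx(1-x)$ and $\pi_t(x)\ge cx(1-x)$. Moreover,
$$s(a+r)-\Lambda(su)=G_a(s)+R_u(s),\qquad R_u(s)=-\log\Big(1-\frac{\mu(\pi_s(u))}{z_a(s)}\Big)+\Delta(su).$$
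The vector $b$ of Lemma 3.2(b), for $V=su$, is
$$b_s=\frac{(e^s-1)y-\mu(\pi_s(u)\phi)}{\mu(e^{su})}.\tag{3.9}$$

(a) By (3.5) and (3.9), $R_u(t)\ge c\beta+|b_t|^2/2$ and $|y|^2\le C(|b_t|^2+\beta)$. Now use (3.1).

(b) The same two formulas give $R_u\to0$ uniformly on $[0,T]$. Thus any maximizer $s_u$ of $G_a+R_u$ on $[0,T]$ tends to $t$. By concavity, it is eventually a maximizer on $[0,\infty)$. The maximizer $s_a$ of $G_a$ also tends to $t$, and
$$k(a)+R_u(s_a)\le I_0+W(u)\le k(a)+R_u(s_u).$$
It remains to evaluate $R_u(s)$ as $s\to t$.

The function $\pi_s/z_a(s)-\psi$ vanishes at 0 and 1, and its second derivative tends to 0 uniformly. So the first term of $R_u(s)$ is $\mu(\psi(u))+o(\beta)$.

For the second term, (3.9) gives $b_s=ty+o(\Gamma^{1/2})$, while $e^{su}/\mu(e^{su})-\omega_u\to0$ in $L^1(\mu)$. The maxima in (3.5) and (3.7) are both attained in a ball $|\xi|\le C\Gamma^{1/2}$. On that ball the two objectives differ by $o(\Gamma)$. Hence $\Delta(su)=Q(u)+o(\Gamma)$.

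(c) The quantities $a,y,\beta,M_u$ are Lipschitz in $u\in L^1(\mu)$. So both values of $\Gamma$ are $O(\epsilon)$, and $a-p$ and $y$ are $O(\epsilon^{1/2})$. Since $k'(p)=0$ and $Q$ is quadratic in $y$, replacing $u$ by $1_B$ changes $k(a)$ and $Q$ by $O(\epsilon^{3/2})$. Apply (3.8) to both functions. □

From now on, except in Section 4, assume (H3). Let $Z$ be a random vector with density $K$.

**Lemma 3.4.** *Let $0<\eta<1$. For all small $h$, the following hold.*

(a) *For every $A$, with $u=K_h*1_A$, there is a set $B$ such that*
$$(1-\eta)\tau h\operatorname{Per}(B)\le\mu(\psi(u)),\qquad\mu|u-1_B|\le C_\eta\,\mu(\psi(u)).$$

(b) *For every $B$ with $\operatorname{Per}(B)<\infty$, there is a set $A$ such that $u=K_h*1_A$ satisfies*
$$\mu(\psi(u))\le(1+\eta)\tau h\operatorname{Per}(B)+h^2,\qquad\mu|u-1_B|\le C_\eta\big(h\operatorname{Per}(B)+h^2\big).$$

The uniformity in $B$ matters, because near-minimizers in (2.2) may have unbounded perimeter.

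*Proof.* (a) For a unit vector $e$,
$$h\,\partial_eu(x)=\mathbb E\big[-\partial_e\log K(Z)\,1_A(x+hZ)\big].$$
Under (H3), $-\partial_e\log K(z)$ is a non-decreasing function of $e\cdot z$. Among events of probability $u(x)$, a half-space therefore maximizes this expectation. So $h|\nabla u|\le U(u)$ on $\{0<u<1\}$, where $U=\Phi'\circ\Phi^{-1}$. By the coarea formula,
$$\mu(\psi(u))\ge h\int_0^1\frac{\psi(s)}{U(s)}\operatorname{Per}(\{u>s\})\,ds .$$
Since $\int_0^1\psi/U=\tau$, we can fix $s_0>0$ with $\int_{s_0}^{1-s_0}\psi/U\ge(1-\eta)\tau$. Some $B=\{u>s\}$ with $s_0\le s\le1-s_0$ then satisfies the first inequality. For this set, $|u-1_B|\le u(1-u)/s_0$, which gives the second.

(b) We smooth $B$ at a scale larger than $h$ and select a level set. Let $\Omega=[-h^{-\alpha},h^{-\alpha}]^d$. If $\alpha>0$ is small, (H3) gives $f(x+z)/f(x)\to1$ uniformly for $x\in\Omega$ and $|z|\le2\sqrt h$. Also, $\mu(\Omega^c)$ and $\Pr(|Z|>h^{-1/2})$ are $O(h^3)$.

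Fix $M\ge1$ and a smooth density $\zeta$ supported in the unit ball. Put
$$\Pi=\operatorname{Per}(B),\qquad v=\zeta_{Mh}*1_B,\qquad u_s=K_h*1_{\{v>s\}}.$$
We have $|\nabla v|\le\zeta_{Mh}*|D1_B|$ and $|\nabla^2v|\le|\nabla\zeta_{Mh}|*|D1_B|$. So, uniformly in $B$ and $|z|\le\sqrt h$,
$$\int_\Omega|\nabla v|\,d\mu\le(1+o(1))\Pi,\qquad\int_\Omega|\nabla^2v(x+z)|\,\mu(dx)\le\frac{C\Pi}{Mh}.\tag{3.10}$$
Likewise, $\int_\Omega|1_B(x+z)-1_B(x)|\,\mu(dx)\le2|z|\Pi$ for $|z|\le2\sqrt h$. Since $1_B$ takes only the values 0 and 1, it follows that
$$\int_0^1\mu|u_s-1_B|\,ds=\mu|K_h*v-1_B|\le CMh\Pi+O(h^3).\tag{3.11}$$

For an integrable random variable $Y$, let $\Psi(Y)=\int_{\mathbb R}\psi(\Pr(Y>s))\,ds$. Then $|\Psi(Y)-\Psi(Y')|\le C\,\mathbb E|Y-Y'|$. By rotation invariance, $\Psi(y_0+z\cdot Z)=\tau|z|$ for $y_0\in\mathbb R$ and $z\in\mathbb R^d$. Thus
$$\int_0^1\psi(u_s(x))\,ds=\Psi(v(x+hZ))\le\tau h|\nabla v(x)|+C\,\mathbb E\big|v(x+hZ)-v(x)-hZ\cdot\nabla v(x)\big|.$$
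Integrate this over $\Omega$. On $\{|Z|\le h^{-1/2}\}$ use Taylor's formula and (3.10). On the complement, bound the remainder by $1+C|Z|$. Off $\Omega$, use the boundedness of $\psi$. Together with (3.11), this gives
$$\int_0^1\big\{\mu(\psi(u_s))+M^{-2}\mu|u_s-1_B|\big\}\,ds\le\big(\tau+C/M+o(1)\big)h\Pi+O(h^3).$$
Take $M$ large, and then take $s$ at which the integrand is at most its mean. □

**Lemma 3.5.** *As $h\to0$, we have $ch\le E(h)=o(h^{d/(d+1)})$. For small $h$, $E(h)=\inf_B\mathcal E_h(B)$, where*
$$\mathcal E_h(B)=W(1_B)+\tau h\operatorname{Per}(B).$$

*Proof.* Tile $\mathbb R^d$ by cubes $S$ of side $\ell\le1$. Suppose that $A$ meets each cube in a bounded number of slabs orthogonal to the first axis. Then
$$\operatorname{Per}(A)\le C\ell^{d-1}\sum_S\sup_Sf\le C/\ell.\tag{3.12}$$
For $x\in S$, let $F_S(x)=\mu\{x'\in S;\ x_1'\le x_1\}/\mu(S)$. Take independent uniform variables $U_S$ on $[0,1]$. Put $x$ in $A$ when the fractional part of $F_S(x)+U_S$ is less than $p$.

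Then $\mu(A\cap S)=p\mu(S)$, and each point belongs to $A$ with probability $p$. Writing $\phi_S$ for the $\mu$-average of $\phi$ on $S$, we have
$$\mu(1_A\phi)=\sum_S\int_S(1_A-p)(\phi-\phi_S)\,d\mu .$$
The summands are independent and centred, so
$$\mathbb E\,\Gamma(1_A)\le\|f\|_\infty\ell^d\sum_S\int_S|\phi-\phi_S|^2d\mu=o(\ell^d).$$
The last step follows by approximating $\phi$ in $L^2(\mu;\mathcal H)$ by uniformly continuous maps.

By Lemma 3.3(b) and (3.12), $E(h)\le o(\ell^d)+Ch/\ell$. Take $\ell=Mh^{1/(d+1)}$ with $M$ arbitrarily large to get the upper bound. Lemma 3.3(a, b) now shows that near-minimizers of either infimum have small $\Gamma$, so the two infima agree.

For the lower bound, let $c_1=\min(p,1-p)/2$. If $|\mu(B)-p|>c_1$, then $W(1_B)\ge c$. Otherwise, the relative isoperimetric inequality in a large fixed ball gives $\operatorname{Per}(B)\ge c$. □

## 4. Proof of Theorem 2.1

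*Part 1. Lower bound for antithetic chains.* Let $\nu=g\,dx$ be a probability measure with $\|g-f\|_1>\delta$. The set $A=\{g>f\}$ satisfies $\nu(A)>\mu(A)+r$. By $\Delta\ge0$ and (3.1),
$$J(\nu)\ge t\nu(A)-\Lambda(t1_A)\ge G_{\mu(A)}(t)\ge I_0 .$$

*Part 2. Upper bound for all chains.* Suppose that $\mu(v)=0$, $0\le p+v\le1$ and $c_0:=\langle v,Pv\rangle_\mu\ge0$. The choice $v=0$ is always available. If $P$ is not antithetic, truncation, centring and scaling give such a $v$ with $c_0>0$.

Take refining finite partitions that generate the Borel field, with largest cell mass tending to 0. Let $m_j$ be the conditional expectation of $p+v$ given the $j$th partition. Form a random set $A$ by including each cell independently, with probability equal to the value of $m_j$ on it.

Then $\mu(A)\to p$ in probability. Since $\langle1_S,P1_S\rangle_\mu\ge0$ for each cell $S$,
$$\mathbb E\langle1_A,P1_A\rangle_\mu\ge\langle m_j,Pm_j\rangle_\mu\to p^2+c_0 .$$
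These variables are bounded, so there are realizations $B_j$ with
$$a_j:=\mu(B_j)\to p,\qquad\liminf q_j\ge c_0,\quad\text{where }q_j:=\langle1_{B_j},P1_{B_j}\rangle_\mu-a_j^2 .$$

Let $r_j\downarrow r$ strictly. By (2.1) and (3.3),
$$I(\delta)\le J_{1_{B_j}}(r_j)\le\sup_{s\ge0}\Big\{s(a_j+r_j)-\log z_{a_j}(s)-\log\Big(1+q_j\frac{(e^s-1)^2}{z_{a_j}(s)^2}\Big)\Big\}.$$
We have $0\le(e^s-1)/z_a(s)\le1/a$. So, for large $j$, the expression in braces is at most $C-s(1-p-r)/2$. We may therefore pass to the limit on a compact range of $s$:
$$I(\delta)\le\max_{s\ge0}\Big\{G_p(s)-\log\Big(1+c_0\frac{(e^s-1)^2}{z_p(s)^2}\Big)\Big\}\le I_0 .$$
The last inequality is strict when $c_0>0$, because $G_p$ attains $I_0$ only at $t>0$. □

## 5. Proof of Theorem 2.2

Write $E=E(h)$. By Lemma 3.5, every $o(h)$ term is also $o(E)$. Since $K$ is centred and $\nabla f\in L^1$, continuity of translations in $L^1$ gives
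$$\rho_h:=\|K_h*f-f\|_1\le h\,\mathbb E\Big[|Z|\int_0^1\|\nabla f(\cdot+shZ)-\nabla f\|_1\,ds\Big]=o(h).$$
For $u=K_h*1_A$, we have $\int_Af_n^*=L_n(u)$ and $|\mu(u)-\mu(A)|\le\rho_h$. Also,
$$D_n^*=2\max_A\{L_n(K_h*1_A)-\mu(A)\},\tag{5.1}$$
and the maximum is attained at $A_n$.

### 5.1. Reduction to the perimeter problem

We claim that
$$\inf_AW(K_h*1_A)=(1+o(1))E.\tag{5.2}$$
Take $B$ with $\mathcal E_h(B)\le E+h^2$, and let $u$ be given by Lemma 3.4(b). Both $\Gamma(1_B)$ and $\mu|u-1_B|$ are $O(E)$. Lemma 3.3(c) then gives $W(u)\le(1+\eta+o(1))E$.

Conversely, suppose that $u=K_h*1_A$ satisfies $W(u)\le2E$. Then $\Gamma(u)$ and $\mu(\psi(u))$ are $O(E)$. Lemmas 3.4(a) and 3.3(c) provide a set $B$ with
$$\mu|u-1_B|\le C_\eta E,\qquad(1-\eta)\,\mathcal E_h(B)\le W(u)+o(E),\tag{5.3}$$
uniformly over such $A$. Since $\mathcal E_h(B)\ge E$ and $\eta$ is arbitrary, (5.2) follows.

### 5.2. Upper bound

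For each $m$, the functions $x\mapsto(K_h*1_A)(hx)$ are bounded in $C^m$, uniformly in $A$ and $h$. On a unit cube, a bounded subset of $C^m$ has a uniform $\epsilon$-net of log-cardinality $O(\epsilon^{-d/m})$ (van der Vaart and Wellner 1996, Theorem 2.7.1).

Apply this with $\epsilon=h^2$ on the $O(h^{-d-\alpha d})$ unit cubes covering $\Omega/h$, where $\Omega=[-h^{-\alpha},h^{-\alpha}]^d$. Scale back, raise each approximant by $h^2$, truncate it at 1, and set it equal to 1 off $\Omega$. This produces a finite family $\mathcal V$ and a measurable assignment $A\mapsto v_A\in\mathcal V$ such that
$$K_h*1_A\le v_A\le1,\qquad\mu(v_A-K_h*1_A)\le3h^2,\qquad\log|\mathcal V|\le Ch^{-d-\alpha d-2d/m}.$$
We keep only members of the form $v_A$. For $\alpha$ small and $m$ large, (H3) gives $\log|\mathcal V|=o(nh)$.

Put $r'=r-\rho_h-3h^2$. By (5.1),
$$D_n^*>\delta\quad\Longrightarrow\quad L_n(v_{A_n})>\mu(v_{A_n})+r'.\tag{5.4}$$
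For fixed $v\in\mathcal V$, (3.2) and Markov's inequality give
$$\mathbb P(L_n(v)>\mu(v)+r')\le\exp\{-n[I_0+W(v)-T(r-r')]\}.$$
Moreover, $W(v_A)\ge W(K_h*1_A)-Ch^2$. A union bound therefore yields, uniformly in $x$,
$$\mathbb P\big(D_n^*>\delta,\ W(K_h*1_{A_n})\ge x\big)\le\exp\{-n(I_0+x)+o(nh)\}.\tag{5.5}$$
Taking for $x$ the infimum in (5.2) proves the upper bound in (2.3).

### 5.3. Lower bound

By (5.2), choose $u=K_h*1_A$ with $W(u)=(1+o(1))E$. Put $r''=r+\rho_h+2n^{-1/2}$. Since $nh^2\to\infty$, we have $r''-r=o(h)$.

Let $\lambda(s)=\Lambda(su)$, and let $s_n$ maximize $s(\mu(u)+r'')-\lambda(s)$ on $[0,T]$. By Lemma 3.3(a, b), $s_n\to t$. So eventually
$$\lambda'(s_n)=\mu(u)+r'',\qquad s_n\lambda'(s_n)-\lambda(s_n)\le I_0+W(u)+o(h).$$
If $|L_n(u)-\lambda'(s_n)|\le n^{-1/2}$, then (5.1) gives $D_n^*>\delta$. By Lemma 3.2(c),
$$\mathbb P(D_n^*>\delta)\ge c\exp\{-n(I_0+W(u))-o(nh)-T\sqrt n\}.$$
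As $\sqrt n=o(nh)$, this completes the proof. □

**Remark 5.1.** Let $K$ be any rotation-invariant Schwartz density. The only step that used more was the gradient bound in Lemma 3.4(a). The bound $h|\nabla u|\le\|\nabla K\|_1$ gives that statement with some $c>0$ in place of $(1-\eta)\tau$. Hence
$$-\log\mathbb P(D_n^*>\delta)-nI_0\asymp nE(h),$$
and Theorem 2.4(a, b) holds for all such kernels.

## 6. Proof of Theorem 2.3

*Step 1. The set $A_n$ is close to a near-minimizer.* Fix a small $\eta>0$, and put $u=K_h*1_{A_n}$. By (5.5) and (2.3), $\mathbb P_n(W(u)\le(1+\eta)E)\to1$. On this event, for large $n$, (5.3) provides a set $B$ with
$$\mathcal E_h(B)\le(1+4\eta)E,\qquad\mu|u-1_B|\le C_\eta E.\tag{6.1}$$
Let $g$ be a fixed linear combination of $f$ and $f1_B$. Then
$$\|K_h*g-g\|_1\le Ch\,|Dg|(\mathbb R^d)\le Ch\,(1+\operatorname{Per}(B))=O(E).\tag{6.2}$$
For $g=f-2f1_B$ we have the identity
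$$\mu(A_n\triangle B)-\mu|u-1_B|=\int_{A_n}(g-K_h*g)\,dx .$$
Consequently
$$\mu(A_n\triangle B)\le C_\eta E.\tag{6.3}$$

*Step 2. Parts* (b) *and* (c). By (3.4), $P1_A=p$ is equivalent to $\Gamma(1_A)=0$. In that case $W(1_A)=0$, so $E(h)\le\tau h\operatorname{Per}_*$.

Suppose that $h_j\to0$ and $\mathcal E_{h_j}(B_j)=O(h_j)$. Then $\Gamma(1_{B_j})\to0$ and $\operatorname{Per}(B_j)$ is bounded. By local compactness in $BV$ and tightness of $\mu$, a subsequence converges in $L^1(\mu)$ to a set $B$. This set satisfies $P1_B=p$. By lower semicontinuity, along the subsequence,
$$\tau\operatorname{Per}_*\le\tau\operatorname{Per}(B)\le\liminf\mathcal E_{h_j}(B_j)/h_j .$$
This proves $E(h)/h\to\tau\operatorname{Per}_*$, and the limit is positive by Lemma 3.5.

If the limit is finite, the same argument shows that $\mathcal M\ne\emptyset$. It also shows that every sequence with $\mathcal E_{h_j}(B_j)/E(h_j)\to1$ approaches $\mathcal M$. Since $\eta$ is arbitrary, (6.1) and (6.3) give (b).

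Now let $P$ be injective. Then $Pw=p$ forces $w=p$, so $\operatorname{Per}_*=\infty$. If $\Gamma(1_{B_j})\to0$, every weak limit point $w$ of $1_{B_j}$ in $L^2(\mu)$ satisfies $Pw=p$. So $1_{B_j}\to p$ weakly. Step 1 shows that $\Gamma(1_{A_n})\to0$ in $\mathbb P_n$-probability, which gives (c).

*Step 3. Part* (a). For $v\in\mathcal V$, let $\nu_v=e^{tv}\mu/\mu(e^{tv})$. By $\Delta\ge0$ and Hoeffding's lemma, for $v'\in\mathcal V$,
$$\Lambda(tv+\eta v')\le\log\mu(e^{tv})+\eta\,\nu_v(v')+\eta^2/8 .$$
Since $\mu(e^{tv})\le z_{\mu(v)}(t)$, (3.1) and (3.2) give
$$\mathbb P\big(L_n(v)>\mu(v)+r',\ L_n(v')>\nu_v(v')+\eta\big)\le\exp\{-n(I_0+7\eta^2/8-o(1))\}.$$
There are $e^{o(n)}$ pairs $(v,v')$. By (5.4) and (2.3), with $\mathbb P_n$-probability tending to 1,
$$\int_Sf_n^*\le L_n(v_S)\le\nu_{v_{A_n}}(v_S)+\eta\quad\text{for every Borel set }S .$$
By (6.1), $\mu(B)\to p$, and the Lebesgue density of $\nu_{v_{A_n}}$ is within $o(1)$ of $g_B$ in $L^1$. Using (6.2), we get, uniformly in $S$,
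$$\nu_{v_{A_n}}(v_S)=\int(K_h*1_S)\,g_B+o(1)=\int_Sg_B+o(1).$$
Since $\int g_B\to1$, it follows that $\|f_n^*-g_B\|_1\le2\eta+o(1)$. Now use (6.3), and let $\eta\to0$. □

## 7. Proof of Theorem 2.4

(a) For antithetic $P$, apply Theorem 2.2 and Lemma 3.5. For any other $P$, (1.1) and Theorem 2.1 give a stronger bound.

(b) Independent sampling gives $\gamma=1$. For $\gamma<1$, put $\sigma=\gamma/(1-\gamma)>d$, and let $\mathcal H$ be the Sobolev space $H^{-\sigma/2}(\mathbb R^d)$. The map $x\mapsto\delta_x$ is bounded and continuous into $\mathcal H$. Use (3.4) with $\phi(x)=c_2(\delta_x-\mu)$, where $c_2>0$ is small. Then
$$\mu(1_A\phi)=c_2\,g,\qquad g=(1_A-\mu(A))f .$$

*Lower bound.* As in Lemma 3.5, we may assume $|\mu(A)-p|\le c_1$, so that $\|g\|_2\ge c$. With $\Pi=\operatorname{Per}(A)$,
$$\|g-K_\ell*g\|_2^2\le2\|f\|_\infty\|g-K_\ell*g\|_1\le C\ell(1+\Pi).$$
Taking $\ell$ to be a small multiple of $(1+\Pi)^{-1}$ gives
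$$c\le\|K_\ell*g\|_2\le C\ell^{-\sigma/2}\|g\|_{\mathcal H}.$$
By Lemma 3.3(a), $\mathcal E_h(A)\ge c\{(1+\Pi)^{-\sigma}+h\Pi\}\ge ch^\gamma$ for small $h$.

*Upper bound.* We use a theorem of Stromquist and Woodall (1985). Given $N$ non-atomic probability measures on an interval and $p\in(0,1)$, some union of at most $N$ intervals has measure $p$ under each of them.

Fix an integer $m\ge\sigma/2$, and tile $\mathbb R^d$ by cubes $S$ of side $\ell\le1$ with lower corners $x_S$. In each cube, apply the theorem to the normalized first-coordinate marginals of the positive measures $(x-x_S)^\kappa1_S(x)\mu(dx)$, for multi-indices $|\kappa|<m$.

The resulting set $A$ satisfies (3.12) and $\mu(A)=p$. On each cube, $g$ is orthogonal to all polynomials of degree less than $m$. Poincaré's inequality on each cube gives $\|g\|_{H^{-m}}\le C\ell^m$. Interpolation with $\|g\|_2\le C$ gives $\|g\|_{\mathcal H}^2\le C\ell^\sigma$. So $E(h)\le C(\ell^\sigma+h/\ell)$ for small $\ell$. Take $\ell=h^{1/(\sigma+1)}$.

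(c) Work in the coordinate $v=F(x)$. Then $\mu$ becomes Lebesgue measure on $(0,1)$, and $\operatorname{Per}(A)$ is the sum of $\bar f=f\circ F^{-1}$ over the jump points of $1_A$. The kernel is (3.4) with $\mathcal H=L^2(0,1)$ and
$$\phi(v)(s)=\sqrt\theta\,(1_{\{v\le s\}}-s),\qquad|\phi(v)|^2\le\theta/3\le1 .$$
The vector $y=\mu(1_A\phi)$ is the function $y(s)=\sqrt\theta\int_0^s(1_A-a)$, where $a=\mu(A)$.

Put $q=\theta r^2/12=\theta\delta^2/48$. For an interval $S$ and $w>0$,
$$\min_{M>0}\Big\{\frac{q|S|^3}{M^2}+2\tau hwM\Big\}=3q^{1/3}(\tau hw)^{2/3}|S|.\tag{7.1}$$

*Upper bound.* Partition $(0,1)$ into finitely many intervals $S$. Cut each into $M_S$ equal cells, and let $A$ consist of the central fraction $p$ of every cell. Then $a=p$. Using $tp(1-p)=r$, we find
$$Q(1_A)\le t^2|y|^2=\sum_S\frac{q|S|^3}{M_S^2},\qquad\operatorname{Per}(A)\le\sum_S2M_S\sup_S\bar f .$$
Choose $M_S$ by rounding the minimizer in (7.1), which tends to infinity as $h\to0$. Apply (3.8), and then refine the partition. This gives
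$$\limsup_{h\to0}(\tau h)^{-2/3}E(h)\le3q^{1/3}\int_0^1\bar f^{\,2/3}\,dv=3q^{1/3}\int f^{5/3}dx .$$

*Lower bound.* Take sets $A$ with $\mathcal E_h(A)\le E+h^2$. Then $a\to p$ and $|y|\to0$. As $y$ is uniformly Lipschitz, $y\to0$ uniformly.

Fix finitely many disjoint compact intervals $S\subset(0,1)$. The $N_S$ jumps of $1_A$ in $S$ cut it into pieces. On these, $y$ has slopes alternating between $\sqrt\theta(1-a)$ and $-\sqrt\theta a$. There are at most $M_S=N_S/2+1$ pieces of each kind. Since $y\to0$ uniformly, the largest length $\ell_*$ of a piece tends to 0, and $|A\cap S|\to p|S|$.

On each piece let $\xi=t(y-\bar y)$, where $\bar y$ is the mean of $y$ on that piece. Put $\xi=0$ elsewhere. Then $t\,\xi\cdot y=|\xi|^2$.

The function $v\mapsto\xi\cdot\phi(v)$ is the centred version of $\sqrt\theta\int_v^1\xi$. This primitive vanishes at the ends of every piece and outside the pieces. So $\mu((\xi\cdot\phi)^2)\le\theta\ell_*^2|\xi|^2$, and (3.7) gives $Q(1_A)\ge(1-o(1))|\xi|^2$.

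A piece of length $l$ and slope $m$ contributes $t^2m^2l^3/12$ to $|\xi|^2$. By convexity,
$$|\xi|^2\ge\sum_S\frac{\theta t^2}{12M_S^2}\big\{(1-a)^2|A\cap S|^3+a^2|S\setminus A|^3\big\}=(1+o(1))\sum_S\frac{q|S|^3}{M_S^2}.$$
Also, $\operatorname{Per}(A)\ge\sum_S(2M_S-2)\min_S\bar f$. By (3.8) and (7.1),
$$(1+o(1))E(h)\ge3q^{1/3}(\tau h)^{2/3}\sum_S|S|\min_S\bar f^{\,2/3}-O(h).$$
Taking the supremum over families of intervals gives the matching lower bound. □
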